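# Regrouped local stability and Poisson domination for the saturated pairwise interaction Gibbs point process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saturated pairwise interaction Gibbs point process describes attraction and repulsion among several species. Its perfect simulation has rested on local stability, which was asserted to hold whenever no medium-range interaction is attractive. For the standard unmarked potentials with ordered radii and a large enough window, we show that local stability holds exactly when, in addition, no two distinct species attract each other. We then remove all sign conditions, assuming bounded marks. If the attractive potentials have integrable tails, the process becomes locally stable once crowded groups of individuals are treated as single objects. It is also stochastically dominated by a Poisson process, uniformly in the window. For unmarked models on rectangles, the domination extends to the non-integrable square bump potential. Coupling from the past becomes available for all parameter values. For the exponential, step, normal and Geyer potentials at low enough intensity, it needs on average $O(n\log n)$ births and deaths on a window of $n$ cells.

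## 1. Introduction

A point process is locally stable if its Papangelou conditional intensity has an integrable bound that does not depend on the configuration. Such a process is a thinning of a Poisson process (Georgii and Küneth, 1997), and it can be sampled exactly by dominated coupling from the past (Kendall and Møller, 2000).

Geyer (1999) used saturation to obtain a locally stable model of clustering. Rajala et al. (2018) extended his model to many species, and Flint et al. (2022) added smooth potentials and marks. Proposition 1 of Flint et al. asserts that their process is locally stable under the hypothesis **(H)** that no medium-range interaction is attractive. Local stability of multi-type Geyer models is also invoked by Jensen et al. (2025).

We first show that (H) is necessary but not sufficient (Proposition 1). A newcomer can raise the saturated sums of arbitrarily many individuals of another species. Hence no better bound on the conditional intensity can cover the general model.

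Our main results recover both consequences of local stability without any condition on signs. They apply to every density satisfying a weaker inequality, which we call saturated stability. Under this inequality, a regrouped version of the process is locally stable (Proposition 2), and the process itself is dominated by a Poisson process uniformly in the window (Proposition 3). The model satisfies the inequality uniformly when its attractive potentials have integrable tails. A separate argument treats the square bump in unmarked models on rectangles (Proposition 4). Proposition 5 gives the sampler.

We know of no earlier Poisson domination result for these models outside the locally stable case. For lattice fields, domination by product measures has been proved by Liggett et al. (1997), Ray and Spinka (2023) and, for unbounded spins, Panagiotis and Veitch (2026). Bounding cell counts in that way would not suffice here, because the Poisson process must contain the actual locations.

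Several ingredients are borrowed. Isolating dense regions goes back to Ruelle (1970), and our dense region is a level set of the Hardy–Littlewood maximal function. Ferrari et al. (2002) used births and deaths of extended objects to sample Peierls contours. Lemma 2 adapts the induction behind the local lemma of Erdős and Lovász (1975).

Section 2 recalls the model. Sections 3, 4 and 5 deal with local stability, domination and simulation. The lemmas and the longer proofs are in the supplementary material.

## 2. Mathematical specification of the model

### 2.1. Notation

An individual $z=(x,i,m)$ has a location in a bounded Borel set $W\subset\mathbb R^2$, a species $i\in\{1,\dots,p\}$ and a mark $m\in(0,m_+]$. Marks have a reference probability measure $Q$. (Flint et al. use Lebesgue measure on $\mathbb R$, but finite mass is needed to normalise the density.) Given bounded covariates $X_k$, put
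$$\lambda(\mathrm dz)=\exp\Big[\beta_{i,0}+\sum_{k=1}^K\beta_{i,k}X_k(x)\Big]\,\mathrm dx\,Q(\mathrm dm).$$
The set $\mathcal N$ of finite configurations carries the Lebesgue–Poisson measure $\mathsf L=\sum_{n\ge0}\lambda^{\otimes n}/n!$. A process with density proportional to $f$ with respect to $\mathsf L$ has Papangelou conditional intensity $\pi(z,\omega)=f(\omega\cup\{z\})/f(\omega)$, where $0/0=0$.

Fix a grid of congruent rectangular *cells* with sides in $[1,2]$, indexed by $q\in\mathbb Z^2$. Let $V$ be the set of cells meeting $W$, and let $\tau$ bound the $\lambda$-mass of every cell. We write $\omega_j$ for the individuals of species $j$, and $\omega\cap D$ for those located in a set of cells $D$.

The distance $d(q,q')=|q-q'|$ is taken in the maximum norm. It extends to individuals through their cells, and to sets by minimising. Cells at distance one are adjacent, and connectedness refers to this adjacency. At most $64^{k-1}$ connected sets of $k$ cells contain a given cell, since each is traced by a walk of $2(k-1)$ steps.

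The word decreasing is used in the weak sense. For decreasing $w\ge0$, set $\|w\|=\sum_{q\in\mathbb Z^2}w(|q|)$.

Let $\Pi_\kappa$ be the Poisson process with intensity measure $\kappa\lambda$. We write $\xi\preceq\eta$ if $\mathbb EG(\xi)\le\mathbb EG(\eta)$ for all bounded measurable increasing $G$. Equivalently, there is a coupling with $\xi\subset\eta$. We use the following result of Georgii and Küneth (1997, Theorem 1.1); see also Kendall and Møller (2000).

**(GK)** *A finite point process with hereditary density, whose conditional intensity relative to a measure $\mu$ is at most a $\mu$-integrable function $b$, is dominated by the Poisson process with intensity measure $b\mu$.*

### 2.2. Potential functions

Each unordered pair of species has a decreasing short-range potential $\varphi_{ij}$ and a measurable medium-range potential $\psi_{ij}$, both with values in $[0,1]$. We call the five shapes listed by Flint et al. *standard*.

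| Range | Name | Value at $r$ |
|---|---|---|
| short | exponential | $2^{-r/R^{\mathrm S}}$ |
| short | square bump | $1-2^{-(R^{\mathrm S}/r)^2}$ |
| short | step | $\mathbf 1_{[0,R^{\mathrm S}]}(r)$ |
| medium | normal | $2^{-(2r-R^{\mathrm M}-R^{\mathrm L})^2/(R^{\mathrm L}-R^{\mathrm M})^2}$ |
| medium | Geyer | $\mathbf 1_{[R^{\mathrm M},R^{\mathrm L}]}(r)$ |

For two individuals, a potential is evaluated at $\|x-x'\|$ in the unmarked model and at $2\|x-x'\|/(m+m')$ in the marked model.

### 2.3. Model

Fix an integer $N\ge1$. For $z$ of species $i$, let $u(z,\omega_j)$ be the sum of the $N$ largest values of $\varphi_{ij}$ between $z$ and members of $\omega_j$, or of all values if there are fewer. Define $v$ likewise from $\psi_{ij}$. For symmetric real matrices $\alpha$ and $\gamma$, put
$$h(z,\omega)=\sum_{j=1}^p\big[\alpha_{ij}\,u(z,\omega_j\setminus\{z\})+\gamma_{ij}\,v(z,\omega_j\setminus\{z\})\big],\qquad H(\omega)=\sum_{z\in\omega}h(z,\omega).$$
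The model $\xi$ has density proportional to $f=e^H$. The function $h$ is bounded. Hypothesis (H) says that all $\gamma_{ij}\le0$.

Lemma 1 in the supplement of Flint et al. gives the following bound, in which $N$ comes from the new individual and $5N$ from the others.

**(F)** *In the unmarked model, adding one individual of species $i$ raises $\sum_{z\in\omega_i}u(z,\omega_i\setminus\{z\})$ by at most $6N$.*

A constant is *uniform* if it depends only on $p,N,\alpha,\gamma,m_+$, the potentials and a bound on $|\beta_{i,0}+\sum_k\beta_{i,k}X_k|$. In particular it does not depend on $W$.

## 3. Local stability

### 3.1. The process of individuals

**Proposition 1.** *Consider the unmarked model with standard potentials and radii $0<R^{\mathrm S}_{ij}\le R^{\mathrm M}_{ij}<R^{\mathrm L}_{ij}$. Suppose that for all $i,j$ the window has two interior points at distance $(R^{\mathrm M}_{ij}+R^{\mathrm L}_{ij})/2$. Then $\xi$ is locally stable if and only if*
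$$\gamma_{ij}\le0\ \text{ for all }i,j\qquad\text{and}\qquad\alpha_{ij}\le0\ \text{ for all }i\ne j.\tag{1}$$

*Proof.* The sums $u$ and $v$ are non-negative and increasing in the configuration. Under (1), statement (F) therefore gives $\pi(z,\omega)\le\exp(6N\alpha_{ii}^+)$ for $z$ of species $i$.

Conversely, fix $i,j$ and choose small discs $E,E'\subset W$ around the two interior points. We can arrange that

- $\varphi_{ij}\ge3/4$ and $\psi_{ij}<1/2$ at distances within $E$;
- $\varphi_{ij}<1/2$ and $\psi_{ij}\ge3/4$ at distances between $E$ and $E'$.

Place $n$ individuals of species $j$ in $E$.

If $\gamma_{ij}>0$, complete $\omega$ with $N$ further individuals of species $i$ in $E$, and take $z$ of species $i$ in $E'$. Adding $z$ leaves the short-range sums of the first $n$ individuals unchanged. It raises the medium-range sum of each towards species $i$ by at least $1/4$. Hence $\log\pi(z,\omega)\ge n\gamma_{ij}/4-C$, with $C$ independent of $n$.

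If $i\ne j$ and $\alpha_{ij}>0$, put the $N$ further individuals in $E'$ and $z$ in $E$. The two sums exchange roles, and $\log\pi(z,\omega)\ge n\alpha_{ij}/4-C$.

These configurations have positive measure for every $n$. Thus $\operatorname{ess\,sup}_\omega\pi(z,\omega)=\infty$ on a set of $z$ of positive measure. ∎

Proposition 1 of Flint et al. is therefore incorrect as stated. The model in their Section 5.1, which satisfies (H) and has $\alpha_{12}=0.1$, is a counterexample. Their lemma is correct, but it only controls sums within one species.

### 3.2. Saturated stability

Saturation limits what each individual can gain, however many newcomers arrive. We call a measurable $f:\mathcal N\to[0,\infty)$ with $f(\emptyset)>0$ *saturated stable* if
$$f(\omega\cup\sigma)\le f(\omega)\exp\Big[A|\sigma|+\sum_{z\in\omega}w(d(z,\sigma))\Big]\tag{S}$$
for all disjoint $\omega$ and $\sigma\neq\emptyset$. Here $A\ge0$, and $w\ge0$ is decreasing with $\|w\|<\infty$. The case $w=0$ is local stability with a constant bound.

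We replace (H) by a decay condition.

**(D)** *There is a decreasing $g:[0,\infty)\to[0,1]$ with $\int_0^\infty rg(r)\,\mathrm dr<\infty$ such that every potential with a positive coefficient is at most $g(\|x-x'\|)$ for individuals at $x$ and $x'$. In the unmarked model the potentials $\varphi_{ii}$ are exempt.*

Under (D), the model satisfies (S) with
$$A=6N\max_i\sum_j(\alpha_{ij}^++\gamma_{ij}^+),\qquad w(r)=A\,g((r-1)^+).$$
Indeed, terms with negative coefficients can only fall when $\sigma$ is added, and the exempt terms are covered by (F). Among the remaining terms, a saturated sum of a member of $\sigma$ is at most $N$. A saturated sum of $z\in\omega$ acquires at most $N$ new values, each at most $g((d(z,\sigma)-1)^+)$.

The exponential, step, normal and Geyer potentials satisfy (D) with $g$ independent of $W$, whatever the signs. This includes the marked model, since $2\|x-x'\|/(m+m')\ge\|x-x'\|/m_+$. Unmarked models obeying (1) satisfy (D) with $g=0$. On a fixed window, every model satisfies (D) with $g=\mathbf 1_{[0,\operatorname{diam}W]}$.

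### 3.3. The process of singles and clumps

In the rest of this section, $\xi$ is any process whose density satisfies (S). Choose
$$a=e^{1+A+72\|w\|},\qquad T\ge9(a\tau+6),\qquad b_0=e^{A+T\|w\|}.\tag{2}$$
A *box* is a set $\Lambda_r(q)=\{q':|q'-q|\le r\}$ with $q\in\mathbb Z^2$ and integer $r\ge0$. A box $\Lambda$ is *crowded* for $\omega$ if $|\omega\cap\Lambda|\ge T|\Lambda|$. Let $B(\omega)$ be the union of the crowded boxes, which is a finite set.

We use two kinds of *objects*.

- A *single* is a one-point configuration $o$. Its support $D(o)$ is its cell.
- A *clump* is a non-empty configuration $o$ such that $B(o)$ is connected and contains all of $o$. Its support is $D(o)=B(o)$.

Let $\mathcal O\subset\mathcal N$ be the set of objects. Every $\omega$ splits into the clumps $\omega\cap D$, one for each component $D$ of $B(\omega)$, and the singles outside $B(\omega)$. Denote this family by $\Gamma(\omega)$, and call families of this form *admissible*.

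Set $b(o)=b_0$ for singles and $b(o)=(a/e)^{|o|}$ for clumps, and let $M=b\,\mathsf L$ on $\mathcal O$. Let $\nu_D$ be the law of $\Pi_a\cap D$.

**Proposition 2.** *Under (S), $\Gamma(\xi)$ is a locally stable point process on $\mathcal O$. Relative to $\mathsf L|_{\mathcal O}$, its density is hereditary and its conditional intensity satisfies $\pi^*(o,X)\le b(o)$. Moreover,*
$$M\le e^{-6|D|}\,\nu_D\quad\text{on the set of clumps with support }D,\tag{3}$$
*and $M(\mathcal O)\le(b_0\tau+1)|V|$.*

*Proof.* By the multinomial formula, integrating over $(o_1,\dots,o_k)$ against $\mathsf L^{\otimes k}$ is the same as integrating over their union against $\mathsf L$ and summing over its ordered partitions into $k$ parts. Each configuration has exactly one admissible partition. Hence $\Gamma(\xi)$ has density proportional to
$$F(X)=f\Big(\bigcup_{o\in X}o\Big)\,\mathbf 1\{X\text{ is admissible}\}$$
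with respect to the Lebesgue–Poisson measure built on $\mathsf L|_{\mathcal O}$.

If $X\cup\{o\}$ is admissible, then so is $X$, by Lemma 1(i) of the supplementary material. Lemma 1(iii) and (S) then give $F(X\cup\{o\})\le b(o)F(X)$.

On clumps with support $D$, Lemma 1(ii) and (2) give
$$\frac{\mathrm dM}{\mathrm d\nu_D}(o)=e^{a\lambda(D)-|o|}\le e^{(a\tau-T/9)|D|}\le e^{-6|D|}.$$
Every support meets $V$, so the clumps have total mass at most $|V|\sum_{k\ge1}64^{k-1}e^{-6k}\le|V|$. The singles have mass at most $b_0\tau|V|$. ∎

## 4. Poisson domination

### 4.1. Integrable potentials

Applied to Proposition 2, statement (GK) only places $\xi$ inside a Poisson cluster process. To reach a Poisson process, we also use the fact that the clumps of $\xi$ have disjoint supports.

**Proposition 3.** *If the density of $\xi$ satisfies (S), then $\xi\preceq\Pi_\kappa$ with*
$$\kappa=a+\exp\big[A+9(a\tau+6)\|w\|\big],\qquad a=e^{1+A+72\|w\|}.$$
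*In particular, for exponential, step, normal and Geyer potentials, the marked and unmarked models are dominated by $\Pi_\kappa$ with $\kappa$ uniform, for all $\alpha$ and $\gamma$.*

*Proof.* Take equality in (2). List the finite connected sets of cells as $D_1,D_2,\dots$. Let $Y_t$ be the clump of $\Gamma(\xi)$ with support $D_t$, and put $Y_t=*$ if there is none.

The vector $Y_{<t}=(Y_1,\dots,Y_{t-1})$ is unaffected by removing a clump with support $D_t$. The Georgii–Nguyen–Zessin formula for $\Gamma(\xi)$ and Proposition 2 therefore give, for measurable $G\ge0$,
$$\begin{aligned}\mathbb E\big[G(Y_{<t},Y_t)\mathbf 1\{Y_t\ne*\}\big]&=\mathbb E\int_{\text{clumps with support }D_t}G(Y_{<t},o)\,\pi^*(o,\Gamma(\xi))\,\mathsf L(\mathrm do)\\&\le e^{-6|D_t|}\,\mathbb E\int G(Y_{<t},o)\,\nu_{D_t}(\mathrm do).\end{aligned}$$
So, away from $*$, the conditional law of $Y_t$ given $Y_{<t}$ is at most $e^{-6|D_t|}\nu_{D_t}$.

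Put $x_t=e^{-5|D_t|}$. For each cell $q$ we have $\sum_{t:q\in D_t}x_t\le\sum_{k\ge1}64^{k-1}e^{-5k}<0.02$. Hence
$$x_t\prod_{s:\,D_s\cap D_t\ne\emptyset}(1-x_s)\ge e^{-5|D_t|}\,0.98^{|D_t|}\ge e^{-6|D_t|}.$$
The restrictions of $\Pi_a$ to the cells are independent, so Lemma 2 applies. It shows that the union $\xi^{\mathrm c}$ of the clumps satisfies $\xi^{\mathrm c}\preceq\Pi_a$.

Given the clumps, the singles have a hereditary density and conditional intensity at most $b_0$. By (GK) they are conditionally dominated by $\Pi_{b_0}$. Taking $\Pi_{b_0}$ independent of everything else, we obtain for increasing $G$
$$\mathbb EG(\xi)\le\mathbb EG(\xi^{\mathrm c}\cup\Pi_{b_0})\le\mathbb EG(\Pi_a\cup\Pi_{b_0})=\mathbb EG(\Pi_{a+b_0}).\qquad∎$$

It follows that the $n$th factorial moment measure of $\xi$ is at most $(\kappa\lambda)^{\otimes n}$, and that any region $E$ is empty with probability at least $e^{-\kappa\lambda(E)}$.

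### 4.2. Some cases of interest

*Non-summable $w$.* Summability cannot be dropped from (S). Let $w$ be decreasing with $\|w\|=\infty$, and let $W$ be a union of cells of mass $\tau$ that includes the cell $0$. Put
$$\log f(\omega)=\mathbf 1\{\text{cell }0\text{ is occupied}\}\sum_{z\in\omega:\,d(z,0)\ge1}w(d(z,0)).$$
The inequality in (S) holds with $A=w(0)$. The odds that cell $0$ is occupied equal
$$(e^\tau-1)\exp\Big[\tau\sum_{q\in V\setminus\{0\}}(e^{w(|q|)}-1)\Big].$$
They diverge as $W$ grows to the plane, so no single $\kappa$ serves all windows.

*A rare species attracted to a common one.* In Proposition 3, $\log\kappa$ grows linearly in $\tau$ and exponentially in the interaction strength. Both kinds of growth are necessary. Take one cell, $p=2$, $N=1$, a step potential covering the cell, and $\alpha_{12}>0$ as the only non-zero interaction. Give the species masses $\varepsilon$ and $t$. Then $f(\omega)=e^{\alpha_{12}|\omega|}$ if both species occur, and $f(\omega)=1$ otherwise. As $\varepsilon\to0$,
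$$\varepsilon^{-1}\mathbb P(\xi_1\ne\emptyset)\to e^{-t}\big[1+e^{\alpha_{12}}(e^{te^{\alpha_{12}}}-1)\big]\ge\exp[t(e^{\alpha_{12}}-1)].$$
Domination forces the left-hand side to be at most $\kappa$.

### 4.3. The square bump

The square bump decays like $r^{-2}$, which just fails to be integrable in the plane. Its increments are integrable, however, and this is enough.

**Proposition 4.** *Consider the unmarked model with any standard potentials and any $\alpha$ and $\gamma$. There is a uniform $\kappa$ such that $\xi\preceq\Pi_\kappa$ on every rectangle $W$ with sides of length at least one.*

The proof is in Section C of the supplementary material.

## 5. Simulation

We apply the algorithm of Kendall and Møller (2000) to objects. Let $(Z_t)_{t\le0}$ be the stationary birth-and-death process on $\mathcal O$ with birth measure $M$ and unit death rate. Each birth carries an independent uniform variable on $[0,1]$. By (3), births of clumps can be obtained by thinning proposals made at rate $e^{-6|D|}\nu_D$.

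For admissible $X$, put $\rho(o,X)=\pi^*(o,X)/b(o)\in[0,1]$. For $t=1,2,4,\dots$, and always with the same randomness, do the following.

1. At time $-t$, set $L=\emptyset$ and $U=Z_{-t}$, and run forward to time $0$.
2. When an object dies, remove it from $L$ and $U$.
3. When $o$ is born, let $\rho^-$ and $\rho^+$ be the minimum and maximum of $\rho(o,X)$ over admissible $X$ with $L\subset X\subset U$. Add $o$ to $L$ if its uniform variable is below $\rho^-$, and to $U$ if it is below $\rho^+$.
4. If $L=U$ at time $0$, stop and return the union of the objects in $L$.

**Proposition 5.** *(a) For the marked or unmarked model with any potentials and parameters, the algorithm stops almost surely and returns an exact sample of $\xi$.*

*(b) Suppose that all potentials are exponential, step, normal or Geyer, and use the modified notion of crowding given in Section D. There are $\tau_*>0$ and $C$, depending only on $p,N,\alpha,\gamma,m_+$ and the potentials, with the following property. If $\tau\le\tau_*$, the run from time $-t$ fails to coalesce with probability at most $C|V|e^{-t/2}$. The output is exact, and the expected number of births and deaths processed is at most $C|V|\log(2|V|)$.*

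*Proof.* Condition (S) holds on any fixed window, so Proposition 2 applies. Consider the chain on admissible families that follows the deaths of $Z$ and accepts a birth when its uniform variable is below $\rho(o,X)$. It is in detailed balance with the law of $\Gamma(\xi)$.

Since $M(\mathcal O)<\infty$, the process $Z$ is empty at arbitrarily early times. The chain regenerates at these times, which defines a stationary version contained in $Z$. By induction over the transitions, this version lies between $L$ and $U$. The output is therefore exact. Once $[-t,0]$ contains a time at which $Z$ is empty, $L$ and $U$ agree from that time on, so the algorithm stops.

Part (b) is proved in Section D of the supplementary material. ∎

## 6. Discussion

In the setting of Proposition 1, local stability permits attraction only at short range within a species. Propositions 2 to 5 show that Poisson domination and coupling from the past survive without this restriction. Propositions 2 and 3 use nothing about the model except (S), so they also apply to other many-body interactions.

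The constants are large, and we do not claim that the sampler is competitive on ecological data. Plain rejection sampling is also exact here, but its cost is in general exponential in the area. Our nearly linear bound is proved only at low intensity. For attractive square bumps that are not exempt in (D), we have not proved uniform domination in the marked model or on general windows.

# Supplementary material

## A. Regrouping lemma

Boxes are connected, so each crowded box of $\omega$ lies in one component of $B(\omega)$. For a component $D$, the crowded boxes of $\omega\cap D$ are exactly those of $\omega$ that lie in $D$. Thus $\omega\cap D$ is a clump with support $D$, as stated in Section 3.3.

**Lemma 1.** *Let $o\in\Gamma(\omega)$, and let $w\ge0$ be any decreasing function with $\|w\|<\infty$.*

*(i) $\Gamma(\omega\setminus o)=\Gamma(\omega)\setminus\{o\}$.*

*(ii) If $o$ is a clump, then $T|D(o)|\le9|o|$.*

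*(iii) The sum $\sum_{z\in\omega\setminus o}w(d(z,D(o)))$ is at most $T\|w\|$ if $o$ is a single, and at most $72\|w\||o|$ if $o$ is a clump.*

*Proof.* (i) Removing individuals creates no crowded box. A single lies in no crowded box, so its removal leaves $B(\omega)$ unchanged. Removing a clump empties the crowded boxes in its support and does not affect the others.

(ii) Go through the crowded boxes in $D(o)$ by decreasing radius, keeping each one that is disjoint from those already kept. Every such box lies in $\Lambda_{3r}(q)$ for some kept box $\Lambda_r(q)$, and $|\Lambda_{3r}(q)|\le9|\Lambda_r(q)|$. The kept boxes are disjoint and crowded, so their total size is at most $|o|/T$.

(iii) If $q\notin B(\omega)$, no box centred at $q$ is crowded. Summation by parts gives
$$\sum_{z\in\omega}w(d(z,q))=\sum_{r\ge0}\big(w(r)-w(r+1)\big)\,|\omega\cap\Lambda_r(q)|\le T\|w\|.\tag{4}$$
This settles the case of a single.

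For a clump with support $D$, let $\partial D$ be the set of cells outside $D$ and adjacent to it. It is disjoint from $B(\omega)$ and has at most $8|D|$ elements. For $z\in\omega\setminus o$, a shortest path from $D$ to the cell of $z$ passes through some $q\in\partial D$, and $d(z,q)\le d(z,D)$. Summing (4) over $\partial D$ gives the bound $8|D|T\|w\|$, and (ii) completes the proof. ∎

## B. Embedding lemma

**Lemma 2.** *Let $\nu=\bigotimes_q\nu_q$ be a product probability measure on countably many standard Borel spaces $\Omega_q$. Let $D_1,D_2,\dots$ be finite sets of indices, and let $x_t\in[0,1)$. Let $Y_t$ be random elements of $\Omega_{D_t}\cup\{*\}$. Assume that the sets $D_t$ with $Y_t\ne*$ are almost surely disjoint, and that on $\Omega_{D_t}$*
$$\mathbb P(Y_t\in\cdot\mid Y_{<t})\le x_tc_t\,\nu_{D_t},\qquad c_t=\prod_{s<t:\,D_s\cap D_t\ne\emptyset}(1-x_s).$$
*Then $(Y_t)$ can be coupled with $\eta\sim\nu$ so that $\eta_{D_t}=Y_t$ whenever $Y_t\ne*$.*

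*Proof.* For a history $y=(y_s)_{s<t}$, let $E(y)$ be the union of the $D_s$ with $y_s\ne*$. Let $r_t(y,\cdot)$ be a jointly measurable version of the conditional density of $Y_t$ on $\Omega_{D_t}$. We choose it to be at most $x_tc_t$ everywhere, and zero when $D_t$ meets $E(y)$.

Draw $\eta\sim\nu$. Using fresh randomness at each step, set $Y'_t=\eta_{D_t}$ with probability $\rho_t(Y'_{<t},\eta_{D_t})$, and $Y'_t=*$ otherwise. We construct functions $0\le\rho_t\le x_t$ inductively so that $Y'_{\le t}$ has the law of $Y_{\le t}$.

Suppose this has been done before step $t$, and condition on $Y'_{<t}=y$. If $D_t$ meets $E(y)$, put $\rho_t(y,\cdot)=0$. Assume from now on that it does not.

The coordinates of $\eta$ in $E(y)$ are determined by $y$. By Bayes' formula, the other coordinates have a density proportional to
$$\prod_{s<t:\,y_s=*}\big(1-\rho_s(y_{<s},\eta_{D_s})\big)$$
with respect to their product law. Write this product as $P_1P_2$, where $P_1$ collects the factors with $D_s\cap D_t\ne\emptyset$. Then $c_t\le P_1\le1$, and $P_2$ does not involve $\eta_{D_t}$. The conditional density $m_t(y,\cdot)$ of $\eta_{D_t}$ with respect to $\nu_{D_t}$ therefore satisfies
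$$m_t(y,\cdot)\ge\frac{c_t\int P_2}{\int P_2}=c_t.$$
Put $\rho_t=r_t/m_t$. Then $\rho_t\le x_t$, and $Y'_t$ has conditional density $m_t\rho_t=r_t$ on $\Omega_{D_t}$.

By induction, $(Y'_t)$ and $(Y_t)$ have the same finite-dimensional distributions, and hence the same law. ∎

## C. Proof of Proposition 4

Choose the grid so that $W$ is a union of $n$ cells. A *compartment* is a pair consisting of one of these cells and a species. Its $\lambda$-mass lies in $[\tau_0,\tau]$ for uniform constants $\tau_0,\tau>0$. A *tile* is one cell, or two cells sharing a side. All constants in this section are uniform.

Every standard potential $\phi$ satisfies $|\phi(r)-\phi(r')|\le C(1+r)^{-3}$ when $|r-r'|\le5$, and tiles have diameter below $5$. Let $R$ be a disjoint union of tiles. Suppose that $\omega$ and $\omega'$ agree outside $R$, and that in each of these tiles their species counts agree after truncation at $N$. Then
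$$|H(\omega)-H(\omega')|\le A|\omega\triangle\omega'|+\sum_{z\in\omega\cap\omega'}w(d(z,R)),\qquad w(r)=C'(1+r)^{-3},\tag{5}$$
for suitable $A$ and $C'$.

To see this, use the boundedness of $h$ for individuals in $R$. For $z$ outside $R$, take the at most $N$ individuals realising one of its saturated sums in one configuration. In each tile, exchange them for equally many individuals of the same species from the other configuration. Each value changes by $O((1+d(z,R))^{-3})$. The argument is symmetric in $\omega$ and $\omega'$, so (5) follows.

**Step 1: the excess.** From each compartment select $N$ individuals of $\xi$ uniformly at random, or all of them if there are fewer. Call the selected set the *skeleton* $s$, and the rest the *excess* $\zeta$. A compartment is *full* if it contains $N$ skeleton points.

The pair $(s,\zeta)$ has density, with respect to $\mathsf L\otimes\mathsf L$, proportional to
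$$f_s(\zeta)=f(s\cup\zeta)\,\mathbf 1\{\zeta\text{ lies in full compartments}\}\prod_c\binom{N+|\zeta\cap c|}{N}^{-1}.$$
Here $c$ runs over compartments, and $s$ has at most $N$ points in each. The last two factors are decreasing in $\zeta$.

Adding a set $\sigma$ inside full compartments changes no truncated count. Also, $\sum_{z\in s}w(d(z,\sigma))\le pN\|w\||\sigma|$. By (5), $f_s$ satisfies (S) with $A+pN\|w\|$ in place of $A$. Proposition 3 gives a constant $\kappa_1$ such that
$$\zeta\preceq\Pi_{\kappa_1}\quad\text{conditionally on any skeleton.}\tag{6}$$
It remains to dominate the skeleton.

**Step 2: local changes of the skeleton.** The skeleton has density proportional to $J(s)=\int f_s\,\mathrm d\mathsf L$. Let $s$ and $s'$ be skeletons that agree outside one tile $R$ and have the same truncated species counts in $R$. Restrict the integral defining $J(s')$ to $\zeta\cap R=\emptyset$. On this set the last two factors of $f_s$ and $f_{s'}$ agree, so (5) gives
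$$\frac{J(s')}{J(s)}\ge e^{-C}\,\mathbb E\Big[\mathbf 1\{\zeta\cap R=\emptyset\}\,e^{-\sum_{z\in\zeta}w(d(z,R))}\,\Big|\,s\Big]\ge e^{-C-2\kappa_1\tau(1+\|w\|)}=:\frac1{C_1}.\tag{7}$$
The second inequality applies (6) to a decreasing function.

**Step 3: the occupied cells.** Let $\mu$ be the law of the array $k=(k_{q,i})$ of skeleton counts. For cells $q,q'$ sharing a side, consider the map that replaces $(k_{q,i},k_{q',i})$ by $(0,\min(N,k_{q,i}+k_{q',i}))$ for every $i$. It is at most $(N+1)^{2p}$ to one.

The skeletons in this tile with prescribed counts have $\mathsf L$-measure $\prod_c\lambda(c)^{k_c}/k_c!$, which is bounded above and away from zero. Integrating (7) therefore gives $\delta\in(0,1)$ such that
$$\mu(E\cap\{q\text{ is empty}\})\ge\delta\,\mu(E)\tag{8}$$
for every event $E$ determined by the counts outside $\{q,q'\}$.

Number the cells $1,\dots,n$ so that consecutive cells share a side. Let $E_j$ be the event that the first $j$ cells are empty. By (8), $\mu(E_j)\ge\delta^j$ for $j<n$. Since $h$ is bounded, $\mu(E_n)=1/\int f\,\mathrm d\mathsf L\ge e^{-Cn}$. After decreasing $\delta$, the bound $\mu(E_j)\ge\delta^j$ holds for $j=n$ as well.

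Let $I_1,\dots,I_n$ be independent Bernoulli variables with $\mathbb P(I_q=0)=\delta/4$. Let $\theta_j\le(\delta/4)^j$ be the probability that this sequence begins with exactly $j$ zeros. Define
$$\mu_j=\mu(\cdot\mid E_j)\quad(1\le j\le n),\qquad\theta_0\mu_0=\mu-\sum_{j=1}^n\theta_j\mu_j.$$
Since $\sum_{j\ge1}\theta_j/\mu(E_j)\le1/3$, the measure $\mu_0$ is a probability measure with $\frac23\mu\le\theta_0\mu_0\le\mu$.

Under $\mu_j$, reveal the cells $n,n-1,\dots,j+2$ in this order. When cell $q$ is revealed, cell $q-1$ is neither revealed nor constrained by $E_j$. By (8), cell $q$ is then empty with conditional probability at least $2\delta/3\ge\delta/4$.

So under $\mu_j$ the occupancy indicators are dominated by $j$ zeros, then a one (if $j<n$), then independent copies of $I_1$. This is the law of $(I_q)$ given that it begins with exactly $j$ zeros. Mixing with the weights $\theta_j$ shows that under $\mu$ the occupancy indicators are dominated by $(I_q)$.

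**Step 4: the locations.** Condition on the counts, and order the skeleton points at random within each compartment. By (7), the conditional density $\phi$ of each point given the earlier ones lies in $[1/C_1,C_1]$. The density is taken with respect to $\lambda$ normalised on its compartment.

Such a point can be selected from $\ell$ independent draws of that normalised measure, where $\ell$ depends only on $C_1$. Choose $\ell$ with
$$\vartheta:=\big(1-1/(2C_1)\big)^{\ell-1}\le1/(2C_1).$$
Use the first $\ell-1$ draws for rejection sampling from the density $(\phi-\vartheta)/(1-\vartheta)$, with bound $2C_1$. All of them are rejected with probability $\vartheta$, and in that case take the last draw. The selected point has density $\phi$.

By Step 3, the skeleton is therefore dominated by the process that places $\ell N$ independent points in every compartment of every cell with $I_q=1$. Choose $\kappa_2$ with
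$$\mathbb P\big(\mathrm{Poisson}(\kappa_2\tau_0)\ge\ell N\big)^p\ge1-\delta/4.$$
A comparison cell by cell shows that this process is dominated by $\Pi_{\kappa_2}$. Together with (6), this gives $\xi\preceq\Pi_{\kappa_1+\kappa_2}$. ∎

## D. Proof of Proposition 5(b)

Constants in this section depend only on $p,N,\alpha,\gamma,m_+$ and the potentials. For the potentials considered, and $z\notin\sigma$,
$$|h(z,\omega\cup\sigma)-h(z,\omega)|\le w(d(z,\sigma)),\qquad w(r)=C(1+r)^{-7}.\tag{9}$$
Hence (S) holds with this $w$ and $A=\sup|h|$.

**Modified crowding.** Call $\Lambda_r(q)$ crowded if its central cell $q$ alone contains at least $T|\Lambda_r(q)|$ individuals. The proofs of Lemma 1(i) and (ii) are unchanged.

If $q\notin B(\omega)$, every cell $q'$ contains fewer than $T(2|q-q'|+1)^2$ individuals. So the bound in (4), and with it Lemma 1(iii), holds with $\|w\|$ replaced by
$$\|w\|_*=\sum_q(2|q|+1)^2w(|q|).$$
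Propositions 2 and 5(a) hold with the same replacement. We assume $\tau\le1$ and fix $T=9(a+6)$.

A family of disjoint objects is now admissible exactly when the following three conditions hold:

- supports of distinct clumps are at distance at least two;
- no single lies in the support of a clump;
- every cell contains fewer than $T$ singles.

These conditions are clearly necessary. They are sufficient because under them the crowded boxes of the union are exactly those of its clumps.

**Influence of one object on another.** Let $X\cup\{o'\}$ be admissible, and put $\ell=d(D(o),D(o'))$. We claim that
$$|\rho(o,X\cup\{o'\})-\rho(o,X)|\le c(o,o'):=C|o||o'|(1+\ell)^{-3}.\tag{10}$$
For $\ell\le1$ this holds once $C\ge8$. For $\ell\ge2$, the three conditions show that $X\cup\{o\}$ and $X\cup\{o,o'\}$ are either both admissible or both inadmissible. In the second case both terms vanish.

In the first case, let $\omega$ be the union of $X$. Since $|s-s'|\le|\log s-\log s'|$ on $(0,1]$, the left-hand side of (10) is at most
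$$|H(\omega\cup o\cup o')-H(\omega\cup o')-H(\omega\cup o)+H(\omega)|.$$
By (9), this is at most
$$(|o|+|o'|)\,w(\ell)+2\sum_{z\in\omega}\min\big\{w(d(z,D(o))),\,w(d(z,D(o')))\big\}.$$
One of the two distances is at least $\ell/2$. The minimum is thus at most $w_\ell(d(z,D(o)))$, where $w_\ell(r)=w(\max(r,\ell/2))$. This function is decreasing and $\|w_\ell\|_*=O((1+\ell)^{-3})$. Lemma 1(iii), applied to $w_\ell$ and the configuration $\omega\cup o$, proves (10).

Subfamilies of admissible families are admissible. We may therefore apply (10) one object at a time, and obtain
$$|\rho^\pm-\rho(o,L)|\le\sum_{o'\in U\setminus L}c(o,o').\tag{11}$$
The rest of the proof uses only (11). In an implementation, $\rho^\pm$ may be replaced by the explicit bounds $\rho(o,L)\pm\sum_{o'\in U\setminus L}c(o,o')$.

**Coalescence.** By (3), for every cell $q$,
$$\int|o|^3\,\mathbf 1\{q\in D(o)\}\,M(\mathrm do)\le b_0\tau+\sum_{k\ge1}64^{k-1}e^{-6k}\,\mathbb E\big[\mathrm{Poisson}(a\tau k)^3\big]\le C\tau.\tag{12}$$
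Bound $(1+\ell)^{-3}$ by the sum of $(1+|q-q'|)^{-3}$ over $q\in D(o)$ and $q'\in D(o')$. The function $(1+|q|)^{-3}$ is summable over $\mathbb Z^2$, and $|D(o')|\le|o'|$ by Lemma 1(ii). Hence (12) gives
$$\int|o|^2\,c(o,o')\,M(\mathrm do)\le C_2\tau\,|o'|^2.$$

Let $\Phi=\sum_{o\in U\setminus L}|o|^2$. Objects leave $U\setminus L$ at unit rate and enter it at rate $(\rho^+-\rho^-)M(\mathrm do)$. By (11), the drift of $\Phi$ is at most $-(1-2C_2\tau)\Phi$. By (12), $\mathbb E\Phi\le C|V|$ at time $-t$.

Put $\tau_*=\min\{1,1/(4C_2)\}$. For $\tau\le\tau_*$, Gronwall's inequality gives
$$\mathbb P(L\ne U\text{ at time }0)\le\mathbb E\Phi_0\le C|V|e^{-t/2}.$$

**Number of transitions.** For $t\ge1$, the number of transitions of $Z$ in $[-t,0]$ has $L^2$ norm at most $C|V|t$. For $k\ge1$, the run from time $-2^k$ takes place only if the previous run failed. By the Cauchy–Schwarz inequality, the expected total is at most
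$$C|V|\sum_{k\ge0}2^k\min\big\{1,\,C|V|e^{-2^{k-2}}\big\}^{1/2}=O\big(|V|\log(2|V|)\big).\qquad∎$$
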